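# Stochastic Rising Bandits: One Short Proof for Rested and Restless Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns stochastic Multi-Armed Bandits (MABs) with non-decreasing concave payoffs. The main results of Metelli et al. (2022) are two regret bounds for an optimistic index, one for rested arms and one for restless arms, established by separate analyses. We derive both from a single inequality with a one-page proof. The key observation is that, once its estimation window exceeds $H$, a restless arm can be analyzed as a rested arm whose increments are multiplied by $T/H$, where $T$ is the horizon. The two bounds then correspond to two choices of $H$. The algorithm and the assumptions are unchanged, the constants are explicit, and a logarithmic factor disappears from the restless bound.

## 1. Introduction

In a stochastic MAB (Lattimore & Szepesvári, 2020), a learner repeatedly pulls one of $K$ arms and sees a noisy reward. The classical theory takes the mean reward, or *payoff*, of each arm to be constant. This excludes arms that improve, either because they are used (*rested* arms) or because time passes (*restless* arms).

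*Rising* bandits describe such improvement through non-decreasing concave payoffs. Metelli et al. (2022) proposed to extrapolate recent rewards linearly and add a confidence bonus. They bounded the regret by a noise term of order $\widetilde{\mathcal O}(T^{2/3})$ plus a term that measures how slowly the payoffs level off. Their two proofs use two characterizations of the optimal policy, four lemmas on the estimators, and five technical results. The restless proof also needs an optional skipping argument, Hölder's inequality, and Jensen's inequality. Our aim is to obtain the same theorems with one short argument.

**Original Contribution** We reprove both regret bounds of Metelli et al. (2022) for stochastic rising bandits. In particular:

- we prove one regret inequality with a free burn-in length $H$, using only a Chernoff bound, concavity, and counting (Theorem 4.1);
- we obtain the rested bound by substituting one value of $H$ (Theorem 4.2);
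- we obtain the restless bound by substituting another, which also removes its factor $(\log T)^{q/(1+q)}$ (Theorem 4.3).

## 2. Related Works

**Rising Bandits** Heidari et al. (2016) studied the noiseless rested problem. The stochastic model, the algorithm, and the two bounds considered here are due to Metelli et al. (2022), which is the closest work. Fiandri et al. (2024) revisit the rested algorithm and add lower bounds, and Song et al. (2026) extend the rested bound to combinatorial actions. Migali et al. (2025) give restless lower bounds and a different algorithm.

**Restless and Rested Bandits** Seznec et al. (2020) treat both kinds of arm with one algorithm when payoffs decrease. Genalti et al. (2026) interpolate between the two models through a graph, and we borrow their notion of *internal time*. Their analysis separates a rested and a restless component of the bias and builds on the techniques of Metelli et al. (2022). We bound a single bias term.

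**Proof Techniques** The optimism argument goes back to the analysis of UCB (Auer et al., 2002), and the exponential moment argument to Azuma (1967). From Metelli et al. (2022) we keep the chord bounds, the estimate of the squared weights, the inequality $\min\{1,x\}\le x^q$, and the count of repeated values of a floor. All of these are derived where they are used. Those authors also cut the sum of the bonuses at a fixed threshold. Our new step is to leave the threshold free and let it control the restless bias too.

## 3. Problem Setting

At round $t\in[T]:=\{1,\dots,T\}$ the learner pulls an arm $I_t\in[K]$. Let $N_{i,t}$ count the pulls of arm $i$ in the first $t$ rounds. Each arm has a payoff function $\mu_i:\mathbb N\to[0,1]$.

**Rested and Restless Arms** The two models differ only in where $\mu_i$ is evaluated.

**Definition 3.1** (Internal Time). *The internal time $\tau_{i,l}$ of the $l$-th pull of arm $i$ is $l$ in a rested bandit. In a restless bandit, it is the round at which that pull occurs.*

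In both models,

$$\tau_{i,1}<\tau_{i,2}<\cdots\text{ are positive integers, and none exceeds the round of its pull.}\tag{1}$$

The $l$-th pull of arm $i$ has payoff $m_{i,l}:=\mu_i(\tau_{i,l})$. If it occurs at round $t$, its reward is $X_{i,l}=m_{i,l}+\xi_t$. The noise is $\sigma^2$-subgaussian: conditionally on the past and on $I_t$, the mean of $e^{\lambda\xi_t}$ is at most $e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$.

**Rising Bandits** Write $\gamma_i(l):=\mu_i(l+1)-\mu_i(l)$. The following assumptions hold throughout.

**Assumption 3.1** (Non-Decreasing Payoff). *For all $i$ and $l$, $\gamma_i(l)\ge0$.*

**Assumption 3.2** (Concave Payoff). *For all $i$ and $l$, $\gamma_i(l+1)\le\gamma_i(l)$.*

**Learning Problem** The value of a policy is the expected sum of its payoffs over $T$ rounds. Its regret is the largest value of any policy minus its own.

**Problem Characterization** The function $\gamma(l):=\max_i\gamma_i(l)$ is non-increasing. For $q\in[0,1]$, with $0^0=1$, the *cumulative increment* is

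$$\Upsilon_{\boldsymbol\mu}(M,q):=\sum_{l=1}^{M-1}\gamma(l)^q .$$

**Algorithm** Fix $\epsilon\in(0,1/2)$ and $\alpha>2$. For a sequence $x$ and integers $n<t$ with window $h:=\lfloor\epsilon n\rfloor\ge1$, set

$$L_{n,t}(x):=\frac1h\sum_{l=n-h+1}^{n}\Big(x_l+(t-l)\frac{x_l-x_{l-h}}{h}\Big),\qquad \beta_{n,t}:=\sigma(t-n+h-1)\sqrt{\frac{10\alpha\log t}{h^3}}.$$

At round $t$ the algorithm pulls an arm that maximizes

$$B_i(t):=L_{n,t}(X_i)+\beta_{n,t},\qquad n=N_{i,t-1},$$

where $B_i(t):=+\infty$ if $\lfloor\epsilon n\rfloor=0$. Metelli et al. (2022) call this rule `R-ed-UCB` on rested arms and `R-less-UCB` on restless arms. We denote its regret by $R_{\boldsymbol\mu}(T)$.

## 4. Stochastic Rising Rested and Restless Bandits

This section states the common inequality and its two consequences. The proofs are in Appendix A. Fix any $q\in[0,1]$ and abbreviate

$$\theta:=1-2\epsilon,\qquad M:=\Big\lceil\frac{\theta T}{K}\Big\rceil,\qquad \Upsilon:=\Upsilon_{\boldsymbol\mu}(M,q),\qquad D:=(\sigma T)^{2/3}(10\alpha\log T)^{1/3}.$$

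If $T\le K/\theta$, the regret is trivially at most the constant $K/\theta$. From now on, let $T>K/\theta$, so that $M\ge2$.

### 4.1. A Common Bound

The estimator takes a difference across $h$ pulls and divides it by $h$. For a rested arm, these pulls span exactly $h$ units of internal time. For a restless arm they span at most $T$ units, so the slope is inflated by at most $T/h$. If we give up all pulls whose window is at most $H$, the inflation is uniformly at most $T/H$, and it factors out of the sum over rounds.

**Theorem 4.1** (Burn-In Bound). *Let $H>D$ be an integer. Put $\kappa=1$ for a rested bandit and $\kappa=T/H$ for a restless bandit. Then*

$$R_{\boldsymbol\mu}(T)\le\underbrace{\frac{2K}{\alpha-2}}_{\text{(confidence failures)}}+\underbrace{\frac{9KH}{\epsilon}}_{\text{(burn-in and bonuses)}}+\underbrace{\frac{4K}{\theta}(\kappa T)^q\,\Upsilon}_{\text{(bias)}}.$$

Both $H$ and $q$ belong to the analysis only. The algorithm uses neither.

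### 4.2. Rested Setting

Here the bias term does not involve $H$, so we take the shortest admissible burn-in.

**Theorem 4.2.** *In a rising rested bandit, for every $q\in[0,1]$, `R-ed-UCB` satisfies*

$$R_{\boldsymbol\mu}(T)\le\frac{2K}{\alpha-2}+\frac{9K}{\epsilon}\Big(1+(\sigma T)^{\frac23}(10\alpha\log T)^{\frac13}\Big)+\frac{4KT^q}{1-2\epsilon}\,\Upsilon_{\boldsymbol\mu}\Big(\Big\lceil(1-2\epsilon)\frac TK\Big\rceil,q\Big).$$

This is the bound of Metelli et al. (2022, Section 4.3), with explicit constants. Terms of order $K/(\alpha-2)$ and $K/\epsilon$ also arise in their proof. They do not depend on $T$ and are absorbed in the $\mathcal O(\cdot)$ of their statement.

### 4.3. Restless Setting

Now a longer burn-in reduces the bias, and we balance the two terms.

**Theorem 4.3.** *In a rising restless bandit, for every $q\in[0,1]$, `R-less-UCB` satisfies*

$$R_{\boldsymbol\mu}(T)\le\frac{2K}{\alpha-2}+\frac{9K}{\epsilon}\Big(1+(\sigma T)^{\frac23}(10\alpha\log T)^{\frac13}\Big)+\frac{9KT^{\frac{2q}{1+q}}}{\epsilon(1-2\epsilon)}\,\Upsilon_{\boldsymbol\mu}\Big(\Big\lceil(1-2\epsilon)\frac TK\Big\rceil,q\Big)^{\frac1{1+q}}.$$

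This implies the bound of Metelli et al. (2022, Section 5.2), whose last term has an extra factor $(\log T)^{q/(1+q)}$. That factor comes from keeping $1/h$ inside the sum over pulls and separating it by Hölder's inequality, which produces a harmonic sum. The burn-in makes this step unnecessary.

## 5. Discussion and Conclusions

The rested and restless regret bounds are two instances of one inequality. Four changes account for the shorter proof.

1. A free burn-in replaces the separate restless analysis, including its uses of Hölder's inequality, Jensen's inequality, and the harmonic sum.
2. Sorting the rounds once replaces the arm-by-arm summation and the exchange argument over allocations of pulls.
3. Summing the noise over rounds with predictable weights gives one concentration bound for both models, without optional skipping.
4. Comparing with $\max_i\mu_i(t)$ at each round removes the need to identify an optimal policy.

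The restless argument uses only property (1) of the internal times. Theorem 4.3 therefore also holds when some arms are rested and the others are restless.

## A. Proofs and Derivations

### A.1. Proof of Theorem 4.1

For each round $t$, define

$$n_t:=N_{I_t,t-1},\qquad h_t:=\lfloor\epsilon n_t\rfloor,\qquad k_t:=\lfloor\theta n_t\rfloor+1,\qquad r_t:=\max_i\mu_i(t)-m_{I_t,n_t+1}.$$

By (1) and monotonicity, no policy has a payoff above $\max_i\mu_i(t)$ at round $t$. Hence $r_t\in[0,1]$ and $R_{\boldsymbol\mu}(T)\le\mathbb E\sum_t r_t$.

**(i) Noise.** Call round $t$ *good* if every arm $i$ with a finite index satisfies $|L_{n,t}(X_i)-L_{n,t}(m_i)|\le\beta_{n,t}$ for $n=N_{i,t-1}$.

Fix $i$, $t$, and a deterministic $n<t$ with $h=\lfloor\epsilon n\rfloor\ge1$. Write $L_{n,t}(x)=\sum_l a_lx_l$ and $u:=t-n+h-1\ge h$. In absolute value, $h$ of the coefficients $a_l$ are at most $2u/h^2$, another $h$ are at most $u/h^2$, and the rest vanish. Thus $\sum_la_l^2\le V:=5u^2/h^3$. Put

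$$Z:=\sum_{s<t}w_s\xi_s,\qquad w_s:=\mathbb 1\{I_s=i\}\,a_{N_{i,s-1}+1}.$$

On the event $N_{i,t-1}=n$, we have $Z=L_{n,t}(X_i)-L_{n,t}(m_i)$. Each $w_s$ is determined before $\xi_s$ is drawn, so successive conditioning gives

$$\mathbb E\exp\Big(\lambda Z-\tfrac12\lambda^2\sigma^2\sum_{s<t}w_s^2\Big)\le1.$$

Each $a_l$ is used at most once, so $\sum_s w_s^2\le V$ and $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\sigma^2V/2}$. Since $\beta_{n,t}=\sigma\sqrt{2V\alpha\log t}$, the Chernoff bound yields $\Pr(|Z|>\beta_{n,t})\le2t^{-\alpha}$. Round 1 is always good. By a union bound over $i$ and $n$, the expected number of rounds that are not good is at most

$$\sum_{t\ge2}2Kt^{1-\alpha}\le\frac{2K}{\alpha-2}.\tag{2}$$

**(ii) One round.** Take an arm $i$ with a finite index at round $t$. Let $n=N_{i,t-1}$, $h=\lfloor\epsilon n\rfloor$, and $n-h<l\le n$, and drop the subscript $i$ from $m$ and $\tau$. By (1), $l\le\tau_l\le t$ and $\tau_l-\tau_{l-h}\ge h$. Concavity, followed by $m_l\ge m_{l-h}$, gives

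$$\mu_i(t)\le m_l+(t-\tau_l)\frac{m_l-m_{l-h}}{\tau_l-\tau_{l-h}}\le m_l+(t-l)\frac{m_l-m_{l-h}}{h}.$$

Averaging over $l$ gives $\mu_i(t)\le L_{n,t}(m)$. In a good round, therefore, $\mu_i(t)\le B_i(t)$ for every arm.

Now let $i=I_t$ and suppose $h=h_t>H$. Then $\tau_l-\tau_{l-h}\le\kappa h$, because the left side equals $h$ for a rested arm and is at most $T$ for a restless one. This is the only place where the two models differ. Moreover, $\tau_{l-h}\ge n-2h+1\ge k_t$. So $m_l-m_{l-h}$ is a sum of at most $\kappa h$ increments, each at most $\gamma(k_t)$. If the round is good, we obtain

$$\max_j\mu_j(t)\le B_{I_t}(t)\le L_{n,t}(m)+2\beta_{n,t}\le m_{n+1}+\kappa T\gamma(k_t)+2\beta_{n,t}.$$

We have $\beta_{n,t}\le(D/h)^{3/2}\le(H/h)^{3/2}$. Also $r_t\le1$, and $\min\{1,x+y\}\le x^q+y$ for $x,y\ge0$. Hence every good round with $h_t>H$ satisfies

$$r_t\le(\kappa T)^q\gamma(k_t)^q+2(H/h_t)^{3/2}.\tag{3}$$

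**(iii) Counting.** Each value of $n_t$ occurs at most once per arm. So each value of $h_t$ occurs in at most $K\lceil1/\epsilon\rceil\le3K/(2\epsilon)$ rounds, and each value of $k_t$ in at most $c:=K\lceil1/\theta\rceil\le2K/\theta$ rounds.

Charge $1$ to every round with $h_t\le H$. These charges and the last terms of (3) total at most

$$\frac{3K}{2\epsilon}\Big(H+1+2\int_H^\infty(H/x)^{3/2}\,dx\Big)=\frac{3K}{2\epsilon}(5H+1)\le\frac{9KH}{\epsilon}.\tag{4}$$

The $j$-th smallest of $k_1,\dots,k_T$ is at least $\lceil j/c\rceil$, and $T\le cM$. Since $\gamma$ is non-increasing,

$$\sum_{t=1}^T\gamma(k_t)^q\le c\sum_{l=1}^{M}\gamma(l)^q\le2c\,\Upsilon\le\frac{4K}{\theta}\Upsilon,\tag{5}$$

where the middle step uses $M\ge2$, which gives $\gamma(M)^q\le\gamma(1)^q\le\Upsilon$. Adding (2), (4), and $(\kappa T)^q$ times (5) proves the theorem. ∎

### A.2. Proofs of Theorems 4.2 and 4.3

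For Theorem 4.2, apply Theorem 4.1 with $H=\lfloor D\rfloor+1\le D+1$. ∎

For Theorem 4.3, let $G:=(T^{2q}\Upsilon)^{1/(1+q)}$ and $H=\lfloor D+G\rfloor+1$. Then $(\kappa T)^q\Upsilon=G^{1+q}/H^q\le G$, so Theorem 4.1 gives

$$R_{\boldsymbol\mu}(T)\le\frac{2K}{\alpha-2}+\frac{9K}{\epsilon}(1+D)+\Big(\frac9\epsilon+\frac4\theta\Big)KG.$$

Finally, $9/\epsilon+4/\theta=(9-14\epsilon)/(\epsilon\theta)\le9/(\epsilon\theta)$. ∎
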